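# Belief Propagation on Grids: Few Fixed Points or Exponentially Many – The Boundary at Strong Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study belief propagation (BP) on patch potential models on periodic $d$-dimensional grids. These are attractive Ising models with coupling $J$ and a field $\pm\theta$ that is constant on patches. Knoll and Pernkopf described a parameter region in which BP has several fixed points, but their number depends on the number of patches rather than the number of variables. We prove such a statement for stable fixed points, away from the patch boundaries, and locate the boundary of the region for large $J$.

A second homogeneous solution appears at $\theta_A=2(d-1)J+O(1)$. Down to a lower threshold $\theta_C$, every stable fixed point is still close to one of two constants on each connected part of a patch's interior. We show that $\theta_C=2(d-2)J+O(1)$ for $d\ge3$, and that $\theta_C$ has order $\sqrt J$ for $d=2$. The matching lower bounds come from exponentially many stable fixed points. In the plane we also show that the region is nonempty at every supercritical coupling.

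## 1 INTRODUCTION

Belief propagation is a standard method for approximate inference on grids. It is often run at couplings so strong that it has several fixed points. Its accuracy then depends on which fixed points exist and which of them is found.

Little is known about this set. The classical convergence conditions describe when there is exactly one fixed point (Tatikonda and Jordan, 2002; Mooij and Kappen, 2007). For attractive models with nonnegative fields, the largest fixed point is well understood and minimizes the Bethe free energy (Dembo and Montanari, 2010; Koehler, 2019). These results do not describe the other fixed points. Watanabe (2026) proves that the set is always finite, with a bound that depends only on the graph. Numerical methods find all fixed points of small grids (Knoll et al., 2018) and many fixed points of random-field models (Perugini and Ricci-Tersenghi, 2018).

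Knoll and Pernkopf (2019) proposed a global picture for fields that are constant on patches. In region (I) the fixed point is unique. In region (II) patches flip as a whole, so that $k$ patches give $O(2^k)$ fixed points. In region (III) many disordered fixed points appear. Their conclusions on combining and selecting fixed points are drawn in region (II). They define that region implicitly and estimate its boundary on a $10\times10$ grid. This leaves open whether it survives on large grids, where a domain wall has many places to get stuck, and where it ends.

We answer both questions at strong coupling. Our results are as follows.

1. Region (II) survives, for stable fixed points and up to layers of bounded width along the patch boundaries. For large $J$ it ends at $\theta=2(d-2)J+O(1)$ if $d\ge3$, and at $\theta\asymp\sqrt J$ if $d=2$.
2. On the square grid, region (II) therefore covers all but a fraction $O(J^{-1/2})$ of the fields at which BP has several homogeneous solutions. Naive mean field has exponentially many stable fixed points on almost all of this range. This gives a rigorous instance of an observation of Weiss (2001), that mean field suffers more from local optima than BP does.
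3. On the square grid with $\theta>\ln2$, at any coupling, a random start gives the interior of a large patch the sign of its field, except with exponentially small probability.

We know of no earlier classification of the stable fixed points on large grids beyond uniqueness.

Several known ideas enter the proofs. Our basic inequality is a sum-product counterpart of the optimality of max-product with respect to trees and single loops (Weiss and Freeman, 2001). Rectangular droplets are familiar from bootstrap percolation (Aizenman and Lebowitz, 1988). The length $2J/\theta$ and the role of $(d-1)$-dimensional faces are familiar from Glauber dynamics (Neves and Schonmann, 1991; Cerf and Manzo, 2013). Pinning of fronts by a lattice goes back at least to Keener (1987).

Sec. 2 fixes notation and Sec. 3 specifies the models. Sec. 4 defines the regions, Sec. 5 states and discusses the theorems, and Sec. 6 concludes. All proofs are in the appendix.

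## 2 BACKGROUND

### 2.1 BINARY PAIRWISE MODELS

On a graph with $N$ nodes, edge set $\mathbf E$ and neighborhoods $\partial(i)$, consider
$$P(\mathbf x)=\frac1{\mathcal Z}\exp\Big(J\sum_{(i,j)\in\mathbf E}x_ix_j+\sum_i\theta_ix_i\Big),\qquad x_i\in\{-1,+1\},\quad J>0 .$$
For a set of nodes $T$, we write $\partial T$ for the set of edges with exactly one end in $T$.

### 2.2 BELIEF PROPAGATION

Let $u_{ij}$ be half the log-ratio of the message from $i$ to $j$. One parallel iteration of BP is
$$(Bu)_{ij}=f(a_{ij}),\qquad a_{ij}=\theta_i+\sum_{k\in\partial(i)\setminus j}u_{ki},\qquad f(a)=\frac12\ln\frac{\cosh(a+J)}{\cosh(a-J)}. \tag{1}$$
We call $a_{ij}$ the cavity field. The function $f$ is odd, increasing and strictly concave on $[0,\infty)$, with $|f|<J$ and $f'\le\tanh J$. The belief at $i$ and the approximate probability of $x_i=+1$ are
$$\varphi_i=\theta_i+\sum_{k\in\partial(i)}u_{ki},\qquad p_i=(1+e^{-2\varphi_i})^{-1}.$$

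The map $B$ preserves the coordinatewise order. We call $u$ a *subsolution* if $u\le Bu$ and a *supersolution* if $u\ge Bu$. It is *strict* if the inequality is strict in every coordinate.

A fixed point on a finite graph is *stable* if BP converges to it from a neighborhood. The Jacobian $A$ of $B$ is nonnegative, with entries $A_{ij,ki}=f'(a_{ij})$ for $k\in\partial(i)\setminus j$. A fixed point on a possibly infinite graph is *semistable* if every finite principal submatrix of $A$ has spectral radius at most one.

### 2.3 BETHE APPROXIMATION

The Bethe free energy $\mathcal F_B$ is the average energy minus the Bethe entropy, as a function of locally consistent node and edge marginals. For positive potentials on a finite graph, each global minimizer of $\mathcal F_B$ is given by a BP fixed point (Yedidia et al., 2005).

## 3 MODEL SPECIFICATIONS

Our finite graphs are periodic grids (tori) of dimension $d\ge2$ and side at least three. Following Knoll and Pernkopf (2019), a *patch potential model* divides the nodes into connected patches. The field equals $\theta>0$ on positive patches and $-\theta$ on negative ones. We state results for positive patches; negative patches follow by reversing all signs.

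**Definition 1 (Core).** *The $R$-core of a patch is the set of nodes whose surrounding cube of $\ell^\infty$-radius $R$ lies in the patch.*

When we speak of $R$-cores, the side of the torus is assumed to exceed $2R+1$.

## 4 FIXED POINT BEHAVIOR

### 4.1 HOMOGENEOUS SOLUTIONS

Deep inside a positive patch, BP sees the lattice $\mathbb Z^d$ with constant field $\theta$. Put $q=2d-1$. Constant fixed points solve $u=h(u)$, where $h(u)=f(\theta+qu)$.

By concavity there is exactly one nonnegative solution $u_+$, and it is positive. By convexity of $f$ on $(-\infty,0]$, there are two negative solutions $u_-<u_0$ if
$$\theta<\theta_A(J):=\max_{a\ge0}\,\big(qf(a)-a\big).$$
In this case $h(u)<u$ on $(u_-,u_0)$ and $h'(u_\pm)<1$. The negative solutions merge at $\theta_A$. For $\theta>\theta_A$ there is none, and we set $u_-=u_+$. Note that $\theta_A>0$ exactly when $q\tanh J>1$. Appendix A.1 shows
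$$2(d-1)J-d\le\theta_A\le2(d-1)J. \tag{2}$$

Every fixed point on $\mathbb Z^d$ satisfies $\inf u\ge h(\inf u)$ and $\sup u\le h(\sup u)$. Hence
$$u_-\le u_{ij}\le u_+ . \tag{3}$$
In particular the fixed point is unique for $\theta>\theta_A$. This is region (I).

### 4.2 SOLUTION SPACE

**Definition 2 (Regions).** *The pair $(\theta,J)$ is* rigid *if every semistable fixed point on $\mathbb Z^d$ with constant field $\theta$ is constant. Set*
$$\theta_C(J)=\sup\big(\{0\}\cup\{\theta\in(0,\theta_A):(\theta,J)\text{ is not rigid}\}\big).$$
*Region (II) is the range $\theta_C<\theta<\theta_A$.*

*The pair is* disordered *if there is an $\ell$ with the following property. Suppose a model on a torus of side at least $\ell+2$ has $n$ cubes of side $\ell$ inside positive patches, at mutual graph distance at least three. Then it has $2^n$ stable fixed points whose beliefs have pairwise different sign patterns.*

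At a disordered pair, a large homogeneous torus has $e^{\Omega(N)}$ stable fixed points. This is the behavior of region (III).

## 5 THEORETICAL ANALYSIS

The constants $c,C>0$ in the following statements depend only on $d$.

### 5.1 REGION (II)

We first record what rigidity means for finite models.

**Theorem 1 (Number of Fixed Points).** *Let $(\theta,J)$ be rigid, with $0<\theta<\theta_A$.*

*(a) Every homogeneous torus has exactly two stable fixed points.*

*(b) For every $\varepsilon>0$ there is an $R=R(\varepsilon,\theta,J,d)$ such that the following holds for every patch potential model and every stable fixed point. On each connected component of the $R$-core of a positive patch, either all messages are within $\varepsilon$ of $u_+$ or all are within $\varepsilon$ of $u_-$.*

If there are $k$ patches with connected cores, the stable fixed points thus fall into at most $2^k$ classes, whatever the size of the grid. Members of a class agree on the cores up to $2\varepsilon$. We make no claim about the layers outside the cores.

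Our main result locates the region.

**Theorem 2 (Region Boundary).** *For all $J\ge C$,*
$$c\sqrt J\le\theta_C(J)\le C\sqrt J\quad(d=2),\qquad\qquad|\theta_C(J)-2(d-2)J|\le C\quad(d\ge3).$$

By (2), for $d\ge3$ the boundary in dimension $d$ equals the uniqueness boundary in dimension $d-1$, up to $O(1)$. The intuition is that the layer next to a flat domain wall receives $+J$ from one side and $-J$ from the other. It behaves like a $(d-1)$-dimensional model, and the wall can stop only if that model has a second solution.

In the plane the layer is a chain, on which BP is exact. The scale $\sqrt J$ comes from a different obstruction, a square droplet of critical size. Theorem 2 follows from Theorems 3 and 4 below.

### 5.2 ABSENCE OF DOMAIN WALLS

Define
$$K=\frac{\theta^2}{2J},\quad r=\Big\lceil\frac{8J}{\theta}\Big\rceil\quad(d=2),\qquad\qquad K=\theta-2(d-2)J,\quad r=2\quad(d\ge3). \tag{4}$$

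**Theorem 3 (Rigidity).** *Let $0<\theta\le2(d-1)J$ and $K\ge C$.*

*(a) Take any fixed point, stable or not, on a torus or on $\mathbb Z^d$. On each connected component of the $2r$-core of a patch, either all $p_i<2e^{-cK}$ or all $p_i>1-2e^{-cK}$.*

*(b) If also $\theta<\theta_A$, then $(\theta,J)$ is rigid.*

Part (a) is local. It assumes nothing about the shape of the patch or the fields outside it.

### 5.3 REGION (III)

**Theorem 4 (Disorder).**

*(a) If $d\ge3$ and $0<\theta\le2(d-2)J-(d-1)$, then $(\theta,J)$ is disordered.*

*(b) If $d=2$, $\theta\ge C$, and $L=2J/\theta$ is an integer with $12000\,\theta\le L\le\theta^2$, then $(\theta,J)$ is disordered.*

*(c) Let $d\ge2$ and $d-1\le\theta\le2(d-1)J-d$. Consider $k-1$ sufficiently large positive cubes, at mutual distance at least three, in one negative patch on a sufficiently large torus. This model has $2^{k-1}$ stable fixed points with different signs at the centers of the cubes.*

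Part (c) shows that the bound of $2^k$ classes is attained up to a factor of two.

For comparison, consider the mean-field iteration $m_i\leftarrow\tanh(\theta_i+J\sum_{j\in\partial(i)}m_j)$.

**Proposition 5 (Mean Field).** *If $J\ge C$ and $\ln J\le\theta\le2(d-1)J-\ln J$, the mean-field iteration is disordered in the sense of Definition 2, with $\ell=2$.*

For example, take a large homogeneous square torus with $C\sqrt J\le\theta\le2J-\ln J$. Mean field has $e^{\Omega(N)}$ stable fixed points there, and BP has two.

### 5.4 ARBITRARY COUPLINGS AND RANDOM INITIALIZATION

In the plane, the existence of region (II) does not require strong coupling.

**Theorem 6 (Existence).** *If $d=2$ and $\tanh J>1/3$, then $\theta_C(J)<\theta_A(J)$.*

We next ask which class BP finds.

**Theorem 7 (Random Initialization).** *Let the initial messages be i.i.d., with support containing $[-J,J]$. Assume either the hypotheses of Theorem 3, or $d=2$, $\theta>\ln2$ and any $J>0$. There are $R$ and $\gamma>0$, depending only on $d,\theta,J$ and the initial law, with the following property. For each component $D$ of the $R$-core of a patch, with probability at least $1-e^{-\gamma|D|}$, all beliefs in $D$ have the sign of the field from some iteration on.*

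Knoll and Pernkopf suggest collecting all fixed points by random restarts. Under these hypotheses, finding a flipped patch in this way takes exponentially many restarts in the size of its core. For large patches, however, the class that is found is the best one.

**Theorem 8 (Marginals and Partition Function).** *Fix $\theta\in(0,\theta_A)$ with $K\ge C$. Consider models with $N\to\infty$ in which every patch has at least $\alpha N$ nodes, for a fixed $\alpha>0$. Assume that for each $R$, one component of the $R$-core of each patch contains all but $o(N)$ of its nodes.*

*Then for large $N$ a global minimizer of $\mathcal F_B$ flips no patch. Its mean squared marginal error is at most that of any stable fixed point plus $o(1)$. Every stable fixed point that flips a patch is worse by a positive constant.*

Here a patch is flipped if the beliefs on the large component of its $2r$-core oppose the field. Knoll and Pernkopf found that the best partition function and the best marginals can belong to different classes. In the setting of Theorem 8, this disagreement disappears as the patches grow.

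## 6 CONCLUSION

At strong coupling, BP on grids has a wide region in which stable fixed points differ only by flips of whole core components, apart from boundary layers. The region ends at $2(d-2)J+O(1)$ for $d\ge3$ and at order $\sqrt J$ in the plane.

Three questions remain open here. We have not counted solutions within the boundary layers. In the plane we prove disorder only at the resonant fields of Theorem 4(b), and we do not classify the other fields below $\theta_C$. Finally, our constants are not optimized, so the results do not locate the boundary at moderate couplings.

## References

Aizenman, M. and Lebowitz, J. L. (1988). Metastability effects in bootstrap percolation. *Journal of Physics A*, 21.

Cerf, R. and Manzo, F. (2013). Nucleation and growth for the Ising model in $d$ dimensions at very low temperatures. *Annals of Probability*, 41.

Dancer, E. N. and Hess, P. (1991). Stability of fixed points for order-preserving discrete-time dynamical systems. *Journal für die reine und angewandte Mathematik*, 419.

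Dembo, A. and Montanari, A. (2010). Ising models on locally tree-like graphs. *Annals of Applied Probability*, 20.

Friedli, S. and Velenik, Y. (2017). *Statistical Mechanics of Lattice Systems*. Cambridge University Press.

Keener, J. P. (1987). Propagation and its failure in coupled systems of discrete excitable cells. *SIAM Journal on Applied Mathematics*, 47.

Kempton, M. (2018). A non-backtracking Pólya's theorem. *Journal of Combinatorics*, 9.

Knoll, C., Mehta, D., Chen, T., and Pernkopf, F. (2018). Fixed points of belief propagation – an analysis via polynomial homotopy continuation. *IEEE Trans. on Pattern Analysis and Machine Intelligence*.

Knoll, C. and Pernkopf, F. (2019). Belief propagation: accurate marginals or accurate partition function – where is the difference? In *Proceedings of UAI*.

Koehler, F. (2019). Fast convergence of belief propagation to global optima: beyond correlation decay. In *Proceedings of NeurIPS*.

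Mooij, J. M. and Kappen, H. J. (2007). Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. on Information Theory*, 53.

Neves, E. J. and Schonmann, R. H. (1991). Critical droplets and metastability for a Glauber dynamics at very low temperatures. *Communications in Mathematical Physics*, 137.

Perugini, G. and Ricci-Tersenghi, F. (2018). An improved belief propagation algorithm finds many Bethe states in the random field Ising model on random graphs. *Physical Review E*, 97.

Tatikonda, S. and Jordan, M. I. (2002). Loopy belief propagation and Gibbs measures. In *Proceedings of UAI*.

Watanabe, Y. (2026). Binary belief propagation fixed points: finiteness, rigidity, and topological complexity. *arXiv:2611.11713*.

Weiss, Y. (2001). Comparing the mean field method and belief propagation for approximate inference in MRFs. In *Advanced Mean Field Methods*. MIT Press.

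Weiss, Y. and Freeman, W. T. (2001). On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs. *IEEE Trans. on Information Theory*, 47.

Yedidia, J., Freeman, W., and Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. on Information Theory*, 51.

## A APPENDIX: PROOFS

### A.1 BASIC INEQUALITIES

Direct computation from (1) gives
$$f(a)=a+\tfrac12\ln(1+e^{-2(J+a)})-\tfrac12\ln(1+e^{-2(J-a)}), \tag{5}$$
$$e^{\pm2f(a)}<e^{\pm2a}+e^{-2J},\qquad f'(a)=\tfrac12\big(\tanh(J+a)+\tanh(J-a)\big). \tag{6}$$
In particular $f(-J)<-J+\frac12$. Therefore
$$0<\theta\le2(d-1)J-d\quad\Longrightarrow\quad h(-J+\tfrac12)<-J+\tfrac12\quad\Longrightarrow\quad u_-<-J+\tfrac12<0. \tag{7}$$
If $\theta\ge2(d-1)J$ and $-J<u<0$, then $h(u)>f(u)>u$, so there is no negative solution. These two facts prove (2).

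Suppose $z_0\ge-J$ and $z_k=f(\theta'+z_{k-1})$ with $\theta'>0$. Iterating (6) gives
$$e^{-2z_k}\le e^{2J-2k\theta'}+\frac{e^{-2J}}{1-e^{-2\theta'}}. \tag{8}$$

**Lemma 9.** *At every fixed point the following hold.*

*(a) On each edge, $\frac12\ln p_i\le u_{ij}+u_{ji}\le-\frac12\ln(1-p_i)$.*

*(b) If $i,j$ are adjacent and $p_i-p_j\ge e^{-2\lambda}$, then $u_{ij}\ge J-\lambda$ and $u_{ji}\le-J+\lambda$.*

*(c) If a finite set $T$ induces a graph with at most one cycle per component, then*
$$\frac12\sum_{i\in T}\ln p_i\;\le\;\sum_{i\in T}\Big(\theta_i+\sum_{j\in\partial(i)\setminus T}u_{ji}\Big)\;\le\;-\frac12\sum_{i\in T}\ln(1-p_i).$$

*Proof.* The edge belief $b(s,t)\propto\exp(Jst+a_{ij}s+a_{ji}t)$ has marginals $p_i,p_j$ and is positively correlated. Its conditional law is
$$b(s|t)=\frac{e^{s(a_{ij}+Jt)}}{2\cosh(a_{ij}+Jt)}.$$
Hence
$$e^{2(u_{ij}-a_{ij})}=\frac{b(-|-)}{b(+|+)}\ge1-p_i,\qquad e^{2(u_{ij}-J)}=\frac{b(+|-)}{b(+|+)}\ge b(+,-)\ge p_i-p_j .$$
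Since $a_{ij}=\varphi_i-u_{ji}$ and $e^{2\varphi_i}=p_i/(1-p_i)$, these give the first inequalities in (a) and (b). Reversing all signs gives the others.

The middle term in (c) equals $\sum_T\varphi_i$ minus the sum of $u_{ij}+u_{ji}$ over the edges inside $T$. These edges can be assigned injectively to their endpoints. Apply (a) at the assigned endpoints, and use $\ln p_i\le0\le-\ln(1-p_i)$ at the remaining nodes. ∎

### A.2 PROOF OF THEOREM 3(a)

Note that $K\le2J$. Let $W$ be the cube of radius $r$ around a node $o$, and suppose it lies in a positive patch. The main task is to show
$$p_o-\min_Wp\le\varepsilon:=e^{-cK}, \tag{9}$$
for $K$ large and a constant $c<1/(d+1)$.

**Step 1: level sets.** Let $\min_Wp\le t<p_o$. Define $P(t)$ as the set of nodes reachable from $o$ within $\{i\in W:p_i>t\}$ by jumps of graph distance at most two. These sets are nested and differ from $W$, so there are at most $|W|$ of them.

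Each set $P$ in this family occurs for $t$ in an interval $[t_0,t_1)$. Call $t_1-t_0=e^{-2\lambda}$ its *lifetime*. The lifetimes sum to the left side of (9).

Fix $P$. We have $p_i\ge t_1\ge e^{-2\lambda}$ on $P$. At nodes of $W\setminus P$ within distance two of $P$, we have $p_i\le t_0\le1-e^{-2\lambda}$. So Lemma 9(b) applies to every edge from $P$ to $W\setminus P$. On other edges we use $|u|<J$.

Let $T$ be as in Lemma 9(c). If $T\subset W\setminus P$ lies within distance two of $P$ and has at least $\nu$ edges to $P$, then
$$\theta|T|-J(|\partial T|-2\nu)\le\lambda(|T|+\nu). \tag{10}$$
If $T\subset P$ has at least $\nu$ edges to $W\setminus P$, then
$$\theta|T|+J(|\partial T|-2\nu)\ge-\lambda(|T|+\nu). \tag{11}$$

**Step 2: boxes.** Suppose $3\lambda<\theta-2(d-2)J$. By (10) with $|T|=1$ and $\nu=2$, no node of $W\setminus P$ has two neighbors in $P$.

It follows that $P$ is a box. Indeed, if a node of $P$ were adjacent to a face of a maximal box in $P$, the two-neighbor rule would fill the whole layer over that face. So each connected component of $P$ is a box. Two components at distance two would have a common neighbor in $W\setminus P$, so there is only one.

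**Step 3: the case $d\ge3$.** We show that every $P$ has $\lambda\ge K/(6d+3)$. As $|W|=5^d$, this gives (9). Suppose $\lambda$ is smaller. Then $P$ is a box.

Assume first that at least two sides of $P$ have length at least two. Then some face of $P$ contains a $2\times2$ square and has its adjacent outer layer in $W$. If exactly two sides are that long, take a face in a third direction. Otherwise every face contains such a square, and we use $P\ne W$. Apply (10) to a $2\times2$ square in this layer, with $\nu=4$. It gives $4K\le8\lambda$, a contradiction.

So $P$ is a segment through $o$. If it contains three consecutive nodes, apply (11) to them with $\nu=6(d-1)$. Apply (10) to an adjacent parallel copy with $\nu=3$. We obtain
$$3\theta-6(d-1)J+2J\ge-(6d-3)\lambda,\qquad3\theta-6(d-1)J+4J\le6\lambda .$$
Thus $2J\le(6d+3)\lambda<K$, a contradiction.

If $|P|\le2$, apply (11) to $T=P$ with $\nu=|\partial P|=2(d-1)|P|+2$. Since $\theta\le2(d-1)J$, it gives $2J\le4d\lambda<K$, again a contradiction.

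**Step 4: the case $d=2$.** Put $L=2J/\theta\ge1$, so that $\theta=KL$ and $r=\lceil4L\rceil$. For $K\ge8$, the sets with $\lambda\ge\theta/8$ have total lifetime at most
$$|W|e^{-\theta/4}\le121L^2e^{-KL/4}\le121e^{-K/4}.$$

Let $\lambda<\theta/8$. Then $P$ is an $\ell_1\times\ell_2$ rectangle. If the row adjacent to a side of length $\ell$ lies in $W$, then (10) gives
$$\theta(\ell-L)\le2\lambda\ell,$$
and hence $\ell<2L$. Since $P\ne W$, this applies to some side. That side does not span $W$, so the bound also applies to a perpendicular side. Thus $\ell_1,\ell_2<2L$, and all nodes within distance two of $P$ lie in $W$.

Apply (11) to an outermost row of $P$, with $\nu=\ell+2$. It gives $\theta(\ell-L)\ge-\lambda(2\ell+2)$. Together with the previous bound,
$$|\ell_1-L|,\ |\ell_2-L|\le6\lambda/K. \tag{12}$$

Next let $T$ consist of the two outer rows along adjacent sides and the corner node between them. It is an induced path with $\ell_1+\ell_2+1$ nodes and $\nu=\ell_1+\ell_2$ edges to $P$. By (10),
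$$\theta(\ell_1+\ell_2+1-2L)\le9L\lambda .$$
With (12), this yields $\lambda\ge K/21$.

Write $s=\ell_1+\ell_2$. By (12) we also have $\lambda\ge K|s-2L|/12$. Distinct nested rectangles have distinct values of $s$. Their total lifetime is therefore at most
$$e^{-K/21}\sum_{s\in\mathbb Z}e^{-K|s-2L|/12}\le\frac{2e^{-K/21}}{1-e^{-K/12}} .$$
This proves (9).

**Step 5: intermediate values.** Let $o$ lie in the $2r$-core. Applying (9) at $o$ and at each $i\in W$ gives $|p_i-p_o|\le\varepsilon$ on $W$.

Suppose $2\varepsilon\le p_o\le1-2\varepsilon$. Then $\varphi_i\le cK/2$ on $W$. By Lemma 9(a), $u_{ij}+u_{ji}\ge-cK/2$ on the edges of $W$. Summing the definition of $\varphi_i$ over $W$ and dividing by $|W|$ gives
$$\theta-\frac{2dJ}{2r+1}\le(d+1)\frac{cK}2<\frac K2 .$$
The left side is at least $3\theta/4\ge3K/4$ for $d=2$, and at least $K$ for $d\ge3$. This is a contradiction.

So $p_o<2\varepsilon$ or $p_o>1-2\varepsilon$. Adjacent nodes of the core differ by at most $\varepsilon<1/5$, so they satisfy the same alternative. ∎

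### A.3 PROOF OF THEOREM 3(b)

In this subsection $u$ is a fixed point on $\mathbb Z^d$ with constant field $\theta>0$. Messages are bounded, so every sequence of translates has a pointwise convergent subsequence. Its limit is again a fixed point.

**Lemma 10.** *If all $\varphi_i\ge0$, then $u\equiv u_+$.*

*Proof.* Let $\varphi_*=\inf\varphi$. In a limit of translates this infimum is attained, say at $o$. Let $U\ge0$ solve $U=f(\varphi_*-U)$. In that limit, each neighbor $j$ of $o$ satisfies
$$u_{jo}\ge f\big(\varphi_*-f(\varphi_*-u_{jo})\big).$$
The right side is an increasing contraction in $u_{jo}$ with fixed point $U$. Hence $u_{jo}\ge U$ and $\varphi_*\ge\theta+2dU$.

It follows that $U\ge h(U)$, so $U\ge u_+$. Every belief of the original fixed point is thus at least $\theta+2du_+$. By (3), all messages equal $u_+$. ∎

**Lemma 11.** *Let $\theta<\theta_A$, put $a_-=\theta+qu_-$, and let $u$ be semistable. Assume one of the following:*

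*(i) all $a_{ij}\le0$;*

*(ii) all $a_{ij}\le J-M$, where $\tanh M>2J/(J+|a_-|)$.*

*Then $u\equiv u_-$.*

*Proof.* Suppose not. By (3), choose $v\in(u_-,u_0)$ so close to $u_-$ that some message exceeds $v$. Put $a_v=\theta+qv<0$. In case (ii), require also that the inequality for $M$ holds with $a_v$ in place of $a_-$. This forces $|a_v|>J$.

Every cavity field $a>a_v$ of $u$ satisfies
$$f(a)-f(a_v)\le f'(a)(a-a_v). \tag{13}$$
For $a\le0$ this is convexity. For $0<a\le J-M$, the secant slope is at most
$$\frac{a+J}{a+|a_v|}\le\frac{2J}{J+|a_v|},$$
while $f'(a)\ge\tanh M$ by (6).

Let $\psi=(u-v)_+$ and $\eta=(v-h(v))/(2J)>0$. Where $\psi_{ij}>0$, we have $f(a_{ij})>v>f(a_v)$. So (13) gives
$$(A\psi)_{ij}\ge f'(a_{ij})(a_{ij}-a_v)\ge\psi_{ij}+v-h(v)\ge(1+\eta)\psi_{ij}.$$
Thus $A^n\psi\ge(1+\eta)^n\psi$.

Fix a directed edge $g$ with $\psi_g>0$. Below, $c_1,c_2,c_3>0$ do not depend on $n$. Only $O(n^d)$ edges lie within distance $n$ of $g$. Hence some edge $g'$ has
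$$(A^n)_{g,g'}\ge c_1(1+\eta)^nn^{-d}.$$

This entry sums products of $f'$ along non-backtracking walks. Computing the covariance of an edge belief in two ways gives
$$p_j(1-p_j)f'(a_{ij})=p_i(1-p_i)f'(a_{ji}).$$
The ratio of the weight of a walk to that of its reversal therefore telescopes. Since all fields are bounded, $(A^n)_{\bar g',\bar g}\ge c_2(A^n)_{g,g'}$, where bars denote reversed edges.

A directed edge leads to its reversal in five non-backtracking steps, by going around a unit square. The nonzero entries of $A$ are bounded below. Hence
$$(A^{2n+10})_{g,g}\ge c_3(1+\eta)^{2n}n^{-2d}>1$$
for large $n$. Only finitely many edges contribute to this entry, which contradicts semistability. ∎

Now let $u$ be semistable, with $K\ge C$ and $\theta<\theta_A$. Since $K\le2J$, the coupling $J$ is large as well. By Theorem 3(a) and Lemma 10, we may assume that all $p_i<2e^{-cK}$. Then $\varphi_i\le-M$ with $M=cK/2-1$, so $a_{ij}\le J-M$. It remains to check the inequality in Lemma 11(ii).

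If $\theta\le(2d-3)J$, then (7) gives $a_-\le-2J+d\le-3J/2$. It suffices that $\tanh M>4/5$, which holds for large $K$.

If $\theta>(2d-3)J$, then $K>J/2$, so $M\ge cJ/4-1$. From $h'(u_-)<1$ we get $f'(a_-)<1/3$. By (6), $f'(J+\frac14)>1/3$ for $J\ge1$, so $|a_-|>J+\frac14$. It suffices that $\tanh M>1-1/(8J+1)$, which holds for large $J$. ∎

### A.4 PROOFS OF THEOREMS 1 AND 6

On a torus the Jacobian is irreducible. Let $\rho$ be its Perron eigenvalue at a stable fixed point $u$, with eigenvector $\zeta>0$. If $\rho>1$, then $u+t\zeta$ is a subsolution for small $t>0$, and its iterates cannot return to $u$. So $\rho\le1$. The periodic lift to $\mathbb Z^d$ satisfies $A\zeta\le\zeta$ and is therefore semistable.

*Proof of Theorem 1.* The semistable constants are $u_-$ and $u_+$. Indeed, at $u_0$ we have $A\mathbf 1=h'(u_0)\mathbf 1$ with $h'(u_0)>1$. The walk argument of Lemma 11, with $\psi=\mathbf 1$, excludes this constant. Both $u_\pm$ are stable on a torus because $h'(u_\pm)<1$. Lifting now gives (a).

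For (b), take $\varepsilon<(u_+-u_-)/2$. We claim that for large $R$, at every node of a positive $R$-core, all incoming and outgoing messages are within $\varepsilon$ of the same one of $u_\pm$. Otherwise, center a sequence of lifted counterexamples at the offending nodes and let $R\to\infty$. A subsequence converges to a fixed point on $\mathbb Z^d$ with constant field that differs from both $u_\pm$. It is semistable by continuity of the spectral radius, which contradicts rigidity. Adjacent nodes share a message, so they select the same constant. ∎

*Proof of Theorem 6.* At $\theta=\theta_A$ we have $h(v)\ge v$ on $[u_-,u_+]$. By (1) and (3), each message of a fixed point on $\mathbb Z^2$ is then at least the average of its three predecessors. So $u$ is a bounded superharmonic function for the reversed non-backtracking random walk on directed edges. This walk is irreducible and recurrent on $\mathbb Z^2$ (Kempton, 2018). Hence $u$ is constant, equal to $u_-<0$ or $u_+>0$.

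The compactness argument above now applies as $\theta\uparrow\theta_A$. For $\theta$ close to $\theta_A$, every fixed point has only positive or only negative messages. In the first case Lemma 10 applies. In the second all cavity fields are negative, so a semistable fixed point is constant by Lemma 11(i). ∎

### A.5 TRAPPING AND SEEDS

The first lemma is a version of a principle of Dancer and Hess (1991). We use the fact that a finite Ising model has finitely many BP fixed points (Watanabe, 2026, Theorem A).

**Lemma 12.** *On a torus, let $\underline u\le\overline u$ be a strict subsolution and a strict supersolution. Then a stable fixed point lies between them.*

*Proof.* Let $S$ be the set of strict subsolutions $w\le\overline u$. It is closed under coordinatewise maxima and under $B$. Its supremum $v$ is therefore an increasing limit of elements of $S$, and $Bv=v$. Moreover $w<v<\overline u$ for all $w\in S$.

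Let $\rho$ and $\zeta>0$ be the Perron eigenvalue and eigenvector at $v$. If $\rho>1$, then $v+t\zeta\in S$ for small $t>0$, which is impossible. If $\rho<1$, then $z(t)=v+t\zeta$ is a strict supersolution for small $t>0$.

Let $\rho=1$. The kernel of $A-I$ is spanned by $\zeta$. The vector $\mathbf 1$ is outside its range, because the left Perron vector is positive. The implicit function theorem gives a curve $z(t)=v+t\zeta+o(t)$ with
$$Bz(t)-z(t)=\beta(t)\mathbf 1 .$$
For small $t>0$, finiteness excludes $\beta(t)=0$, and the definition of $v$ excludes $\beta(t)>0$. So $z(t)$ is again a strict supersolution.

Thus $v$ is interior to an order interval $[w,z(t)]$, with $w\in S$, that contains no other fixed point. The iterates of both endpoints converge monotonically to $v$. So do, by comparison, the iterates of every point between them. ∎

A *seed* on a cube is a subsolution with values in $[-J,J)$ and a positive belief at the center. All its messages leaving nodes outside the cube must equal $-J$. Being a seed does not depend on the fields outside the cube.

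**Lemma 13.** *For all $\theta,J>0$, every sufficiently large cube with field $\theta$ carries a seed that is a strict subsolution.*

*Proof.* For a cube $\Lambda$, run BP with field $\theta/2$, holding all messages that leave nodes outside $\Lambda$ at $-J$. Let $u^\Lambda$ be the largest fixed point of this map. It is a strict subsolution for the field $\theta$.

The vectors $u^\Lambda$ increase with $\Lambda$. Their limit is a fixed point on $\mathbb Z^d$ that is invariant under all lattice symmetries, so it is constant. It suffices to show that this constant is positive.

Suppose it is negative. Consider the finite model on $\Lambda$ with fields $\tilde\theta_i=\theta/2-J|\partial(i)\setminus\Lambda|$. All its fixed points have $2p_i-1\le-m$, with $m>0$ independent of $\Lambda$. This includes the minimizer of $\mathcal F_B$. Reversing all spins in that minimizer changes $\mathcal F_B$ by
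$$2\sum_i\tilde\theta_i(2p_i-1)\le-\theta m|\Lambda|+2J|\partial\Lambda| .$$
This is negative for large $\Lambda$, a contradiction. ∎

### A.6 PROOFS OF THEOREM 4(a), (c) AND PROPOSITION 5

Choose any subset of the cubes. Let $\overline u=J$ on messages leaving nodes of chosen cubes, and $\overline u=-J+\frac12$ elsewhere. A node outside the chosen cubes has at most one neighbor in them.

In case (a), the cavity fields at such a node are at most
$$\theta+J+(2d-2)(-J+\tfrac12)\le-J .$$
In case (c), the same inequality holds on the negative patch, with $-\theta$ in place of $\theta$. On an unchosen cube the cavity fields are at most $\theta+q(-J+\frac12)\le-J$.

In both cases $\overline u$ is a strict supersolution with negative beliefs outside the chosen cubes. Let $\underline u$ be the maximum of $-J$ and the seeds from Lemma 13 on the chosen cubes. Lemma 12 gives a stable fixed point whose belief is positive at the centers of exactly the chosen cubes. ∎

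For Proposition 5, put $\varepsilon=1/(2dJ)$ and choose any subset of the cubes of side two. Consider the vectors in $[-1,1]^N$ with $m_i\ge1-\varepsilon$ on chosen cubes and $m_i\le-1+\varepsilon$ elsewhere.

The argument of $\tanh$ is at least $\theta-\frac12$ on chosen cubes. Elsewhere it is at most $\theta-2(d-1)J+1$. It thus has the correct sign and modulus at least $\ln J-1$. The updated values are within $O(J^{-2})$ of $\pm1$, and the Jacobian has row sums $O(J^{-1})$. For large $J$ the update is a contraction of this set into its interior. ∎

### A.7 PROOFS OF THEOREMS 4(b) AND 2

Here $2J=\theta L$. Put $\kappa=e^{-3\theta/2}$ and $\delta=10^{-3}$, so that $L\delta\ge12\theta$. Asymptotic notation refers to $\theta\to\infty$, uniformly in $L\le\theta^2$. By (5) and (6),
$$f(J+3)<J-\delta,\qquad f(-J-\theta)<-J+\kappa,\qquad f(a)<a+\kappa\ \text{ for }a\ge-J+\theta . \tag{14}$$

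Each droplet occupies a square $[-1,L+1]^2$. We call its boundary the *outer ring*, the boundary of $[0,L]^2$ the *middle ring*, and $[1,L-1]^2$ the *interior*. Choose any subset of the given squares. We construct a strict supersolution and a strict subsolution with a droplet in each chosen square.

**Step 1: the middle ring.** For $\sigma=\pm1$ define
$$\xi_0=-J+\tfrac\theta2+\sigma,\qquad y_k=f(\xi_k),\qquad\xi_{k+1}=\theta+y_k+3\sigma\kappa\qquad(0\le k<L).$$
As long as $\xi_k$ is within $1$ of $\xi_0+k\theta$, (5) gives
$$|f(\xi_k)-\xi_k|=O\big(e^{-(2k+1)\theta}+e^{-(2(L-k)-1)\theta}\big).$$
These errors sum to $O(e^{-\theta})$, and $L\kappa=o(e^{-\theta})$. By induction, both $\xi_k$ and $y_k$ equal $\xi_0+k\theta+O(e^{-\theta})$ for $k<L$.

Only $k=0$ and $k=L-1$ contribute at order $e^{-\theta}$. Hence
$$\xi_L-2J-\xi_0=\tfrac12e^{-\theta}\big(e^{-2\sigma}-e^{2\sigma}+o(1)\big), \tag{15}$$
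which has sign $-\sigma$.

In either direction around the middle ring, assign $y_k$ to the message leaving the node $k$ steps after a corner. A side node receives $y_{k-1}$ and $y_{L-k-1}$, and a corner receives $y_{L-1}$ twice. These satisfy
$$\theta+y_{k-1}+y_{L-k-1}=2\sigma+o(1),\qquad\theta+2y_{L-1}-2J=2\sigma+o(1). \tag{16}$$

**Step 2: the supersolution.** Use $\sigma=+1$ along the middle ring, and assign the other messages as follows.

| Message | Value |
|---|---|
| entering or leaving an interior node | $J$ |
| middle ring to outer ring | $J-\delta$ |
| outer ring to middle ring | $-J+\kappa$ |
| along the outer ring, leaving the node $k$ steps after a corner, $0\le k\le L+1$ | $w_k=-J+\theta+k(\theta-\delta/2)$ |
| outer ring to the outside | $J-3\theta$ |
| leaving a node outside the chosen squares | $-J+\kappa$ |

We check that each update is strictly smaller than the assigned value, using (14). For the value $J$ this is automatic.

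*Middle ring.* At side node $k$, the forward cavity field is $\theta+y_{k-1}+\kappa<\xi_k$. At a corner it is $\theta+y_{L-1}-2J+2\kappa<\xi_L-2J<\xi_0$, by (15). All outward cavity fields equal $J+2+o(1)$, by (16), so their updates are below $J-\delta$.

*Outer side nodes.* The forward cavity field is $w_k-\delta/2+\kappa\ge-J+\theta$. Its update is below $w_k-\delta/2+2\kappa<w_k$. The two messages received along the ring sum to
$$w_{k-1}+w_{L+1-k}=2\theta-L\delta/2\le-4\theta .$$
So the inward cavity field is below $-J-\theta$. The outward one is below the positive number $J-3\theta$, and therefore so is its update.

*Outer corners.* Both messages received along the ring equal $w_{L+1}\le J-4\theta$. The cavity field along the ring is below $-J-\theta$, so its update is below $w_0$. The outward cavity field is below $J-3\theta$.

*Outside nodes.* Such a node has at most one neighbor in the chosen squares. Its cavity fields are at most $\theta+(J-3\theta)+2(-J+\kappa)\le-J-\theta$.

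**Step 3: the subsolution.** Use $\sigma=-1$ along the middle ring. Put
$$\theta'=\theta+\delta/2,\qquad z_0=-J+\delta,\qquad z_k=f(\theta'+z_{k-1}).$$
Assign $z_0$ to messages from the middle ring into the interior. Along each interior row or column, in either direction, assign $z_k$ to the message leaving the $k$-th interior node. All other messages equal $-J$, and their updates are strictly larger.

By (8), $z_k\ge\min(k\theta'-J,J)-1$ for all $k$. Since $(L-2)\theta'\ge2J+3\theta$, (8) also gives $z_k\ge J-\kappa$ for $k\ge L-2$. Therefore
$$z_s+z_t>\delta/2\qquad\text{whenever }s+t=L-2 . \tag{17}$$
Indeed, the sum is at least $\delta-\kappa$ if $s=0$ or $t=0$, and at least $\theta-2$ otherwise.

Opposite messages into an interior node form a pair as in (17). So each interior cavity field exceeds the corresponding $\theta'+z_{k-1}$, and all interior beliefs are positive.

On the middle ring, the forward cavity field at side node $k$ is at least $\theta+y_{k-1}-\kappa>\xi_k$. At a corner it is $\theta+y_{L-1}-2J>\xi_L-2J>\xi_0$, by (15). The inward cavity field is $-J-2+o(1)$, by (16). Its update exceeds $-J+\delta$ by (14) and the oddness of $f$.

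**Step 4: conclusion.** The subsolution lies below the supersolution, so Lemma 12 applies. The resulting stable fixed point has positive beliefs in the interiors of the chosen squares. It has negative beliefs in the unchosen squares. This proves Theorem 4(b), with $\ell=L+3$. ∎

*Proof of Theorem 2.* The upper bounds follow from Theorem 3(b) and (4). By Theorem 1(a), a disordered pair with $\theta<\theta_A$ is not rigid. For $d\ge3$, the lower bound then follows from Theorem 4(a) and (2).

For $d=2$, take $L=\lceil\sqrt{24000J}\rceil$ and $\theta=2J/L$. For large $J$, Theorem 4(b) applies and $c\sqrt J\le\theta<\theta_A$. ∎

### A.8 PROOFS OF THEOREMS 7 AND 8

*Proof of Theorem 7.* Let the patch be positive. We first find a seed with the following property: any fixed point that dominates a copy centered in $D$ has positive beliefs throughout $D$. Under the hypotheses of Theorem 3, this follows from Lemma 13 and Theorem 3(a), for $R$ large.

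Now let $d=2$ and $\theta>\ln2$. Put $\theta'=\frac12\ln2$, $z_0=-J$ and $z_k=f(\theta'+z_{k-1})$. This sequence increases to a positive limit, which is at least $J-\frac12\ln2$ by (8). For a large odd $n$ we therefore have $z_{(n-1)/2}>0$ and
$$\theta+z_s+z_t\ge\theta'\qquad\text{whenever }s+t\ge n-1. \tag{18}$$
For an $n\times n$ square $Q$, let $w^Q$ assign $z_k$ to the message leaving the $k$-th node of each row or column, in either direction. Let it equal $-J$ elsewhere. By (18), $w^Q$ is a seed.

Suppose a fixed point dominates $w^Q$, and let $Q'$ be $Q$ shifted up by one within the patch. The nodes of the new row receive at least $z_n$ from below and $z_0$ from above. By (18) and induction along that row, its horizontal messages dominate those of $w^{Q'}$. All horizontal messages in $Q'$ now do so. Induction along each column, again using (18), gives the same for the vertical messages.

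So the fixed point dominates $w^{Q'}$. The other three directions are symmetric. With $R=n$, the seed can be moved to every center in $D$, which proves the property.

In both cases, $D$ contains the centers of at least a constant times $|D|$ disjoint seed cubes. For each cube, independently and with a fixed positive probability, all initial messages entering its nodes exceed those of the seed. If this happens for one cube, the messages dominate that seed after one iteration. From then on they dominate the iterates of the seed, which increase to a fixed point with positive beliefs on $D$. ∎

*Proof of Theorem 8.* A global minimizer of $\mathcal F_B$ is a fixed point, so Theorem 3(a) applies. Suppose it flips a patch. Reverse all spins of its marginals inside that patch, and use product marginals on the $o(N)$ edges leaving the patch. This lowers $\mathcal F_B$ by at least $\theta\alpha N-o(N)$, a contradiction for large $N$.

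Let $p_\pm$ be the marginals of the constant solutions $u_\pm$. By Lemma 10 and compactness, the marginals of the minimizer tend to $p_+$ at all but $o(N)$ nodes of each positive patch. By Theorem 1(b), those of a stable fixed point tend in the same sense to $p_+$ on unflipped patches and to $p_-$ on flipped ones.

The Ising model on $\mathbb Z^d$ with field $\theta>0$ has a unique Gibbs measure. Its marginal $p^*$ is at least $(1+e^{-2\theta})^{-1}$ by Griffiths' inequality (Friedli and Velenik, 2017, Ch. 3). By monotonicity in the boundary condition, the exact marginals on positive $R$-cores tend uniformly to $p^*$ as $R\to\infty$.

Since $\theta\ge K\ge C$, we have $p^*,p_+\ge0.9$ and $p_-\le0.1$. An unflipped patch thus has mean squared error $(p^*-p_+)^2+o(1)\le0.01+o(1)$. A flipped patch has mean squared error at least $0.64-o(1)$. Each patch contains at least $\alpha N$ nodes, and both claims follow. ∎
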